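# Divide-and-Conquer Compression of Free-Fermion Circuits with Long-Range Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trotter circuits for a free-fermion chain of $N$ spins can be compressed to $O(N^2)$ nearest-neighbor gates and depth $O(N)$, whatever the simulation time. We obtain much smaller circuits when gates may act on arbitrary pairs of qubits. Suppose that the Hamiltonian is time-independent, or that the Trotter circuit has a fixed period. Then, for arbitrary disorder, $N\operatorname{polylog}N$ gates in depth $\operatorname{polylog}N$ reproduce the evolution exactly at every time. These circuits borrow $N\operatorname{polylog}N$ auxiliary qubits and return them unchanged. Without auxiliary qubits, error $\epsilon$ is reached with $O(N\log^2N\log(N/\epsilon))$ gates in depth $O(\log^3N\log(N/\epsilon))$, and such a circuit can be computed in nearly linear time in exact arithmetic. For a bounded analytic schedule of duration $T\ge1$, we give approximate circuits with auxiliary qubits of size $N\sqrt T$ and depth $\sqrt T$, up to logarithmic factors. For unrestricted time dependence, quadratic size is optimal up to a logarithm.

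## 1. Introduction

Simulating the dynamics of a spin system is a basic task for a quantum computer. Every gate adds noise, so the size and depth of the circuit decide which systems and which times are within reach. Product formulas give circuits that grow with the simulation time. For special models this growth can be removed by classical preprocessing.

Camps, Kökcü, Bassman, de Jong, Kemper and Van Beeumen [1] did so for spin chains that map to free fermions. Using fusion and turnover operations, they compress any Trotter circuit for the transverse-field XY (TFXY) model to $N(N-1)/2$ two-qubit gates in depth $N$. The classical cost is cubic in $N$. The output has this size even for a time-independent Hamiltonian, which has only $3N-2$ parameters.

In this paper we reduce the size to nearly linear and the depth to polylogarithmic for time-independent Hamiltonians and for circuits of fixed period. We also improve both bounds for analytic schedules, such as adiabatic ramps, of duration $1\le T\ll N^2$. Neither translation invariance nor a spectral gap is assumed. In the table, $\tilde O$ hides powers of $\log(NT/\epsilon)$.

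| Evolution | Gates | Depth | Auxiliary qubits | Error |
|---|---|---|---|---|
| Any Trotter circuit [1] | $O(N^2)$ | $O(N)$ | none | $0$ |
| Time-independent or fixed period | $N\operatorname{polylog}N$ | $\operatorname{polylog}N$ | $N\operatorname{polylog}N$ | $0$ |
| Time-independent or fixed period | $O(N\log^2N\log\frac N\epsilon)$ | $O(\log^3N\log\frac N\epsilon)$ | none | $\epsilon$ |
| Bounded analytic schedule | $\tilde O(N\sqrt T)$ | $\tilde O(\sqrt T)$ | $\tilde O(N)$ | $\epsilon$ |

Unlike those of [1], our circuits use gates between arbitrary pairs of qubits. On a line, linear depth is unavoidable even for time-independent Hamiltonians. Our bounds are asymptotic, with large constants, and we report no numerical experiments.

The method is to diagonalize the evolution by divide and conquer. Joining two halves of the chain takes a few rank-one updates. We show that the change of basis in each update is a short product of Givens rotations, however the eigenvalues cluster.

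Section 2 states the results and discusses earlier work. Section 3 translates matrix factorizations into circuits. Section 4 factors a single update, and Section 5 assembles the updates. Section 6 treats slowly varying Hamiltonians. Section 7 bounds the classical cost, Section 8 gives lower bounds, and Section 9 concludes.

## 2. Problem statement and main results

### 2.1. Spin Hamiltonians and circuits

We consider the disordered TFXY Hamiltonian on $N\ge2$ spins,
$$
H(t)=\sum_{i=1}^{N-1}\big(J_i^x(t)\,\sigma_i^x\sigma_{i+1}^x+J_i^y(t)\,\sigma_i^y\sigma_{i+1}^y\big)+\sum_{i=1}^Nh_i(t)\,\sigma_i^z ,\tag{2.1}
$$
and denote its evolution operator by $U(T,0)$. Let $R^\alpha(\theta)=e^{-i\theta\sigma^\alpha/2}$ and $R^{\alpha\alpha}(\theta)=e^{-i\theta\sigma^\alpha\otimes\sigma^\alpha/2}$. A *TFXY gate* acts on two neighboring spins. It is a product $R^{xx}R^{yy}$, preceded and followed by $R^z$ rotations on both spins. A *layer* consists of TFXY gates on disjoint pairs, and a Trotter step for (2.1) consists of two layers.

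Our output circuits consist of arbitrary one- and two-qubit gates on any qubits. Equalities and operator norm distances between unitaries are understood up to a global phase. Throughout, $0<\epsilon\le1/2$, and $\Delta(\theta)=\prod_{j=1}^NR^z_j(\theta_j)$ for $\theta\in\mathbb R^N$.

### 2.2. Main results

**Theorem 2.1.** *Let $U$ be a product of $p\le N$ layers with arbitrary parameters.*

*(a) There are $\theta\in\mathbb R^N$ and a circuit $V$ on $N\operatorname{polylog}N$ qubits, with $pN\operatorname{polylog}N$ gates and depth $p\operatorname{polylog}N$, such that*
$$U^s\otimes I=V\Delta(s\theta)V^*\qquad\text{for all }s\in\mathbb Z .$$

*(b) There are $\theta\in\mathbb R^N$ and a circuit $V$ on $N$ qubits, with $O(pN\log^2N\log(N/\epsilon))$ gates and depth $O(p\log^3N\log(N/\epsilon))$, such that $V\Delta(s\theta)V^*$ is within $\epsilon$ of $U^s$ for all $s\in\mathbb Z$.*

*(c) For a given $s\ge1$, a circuit on $N$ qubits that is within $\epsilon$ of $U^s$ and obeys the bounds in (b) can be computed with $p^2N\operatorname{polylog}(Ns/\epsilon)$ operations in exact real arithmetic.*

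*If $H$ is time-independent, the same statements hold with $p=1$, with $t\in\mathbb R$ in place of $s$, and with $e^{-iHt}$ in place of $U^s$. The count in (c) is then $N\operatorname{polylog}(N(1+|t|\|H\|)/\epsilon)$.*

Call a time interval of length $\tau$ and midpoint $t_c$ *slow* if every coefficient $f$ in (2.1), restricted to the interval, extends holomorphically to the disc $|t-t_c|\le5\tau$ and satisfies $|f(t)-f(t_c)|\le1/(6\tau)$ there. An interval on which $H$ is constant is slow regardless of its length.

**Theorem 2.2.** *Suppose that $[0,T]$ is divided into $K$ slow intervals. There is a circuit with $O(N\log^2(NK/\epsilon))$ auxiliary qubits, $KN\operatorname{polylog}(NK/\epsilon)$ gates and depth $K\operatorname{polylog}(NK/\epsilon)$ that is within $\epsilon$ of $U(T,0)\otimes U'$ for some unitary $U'$.*

*One can take $K=O(1+\sqrt T)$ if every coefficient has the form $f(t/T)$, with $f$ holomorphic and bounded by a fixed constant on a fixed complex neighborhood of $[0,1]$.*

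In both theorems the auxiliary qubits may start in any state. In Theorem 2.2 they are not restored.

### 2.3. Related work

Circuits with $O(N^2)$ gates for free-fermion evolution are also given in [2, 3, 4]. The method of [1] was extended to arbitrary lattices, at the same cost, in [5]. For bounded couplings, the algorithm of Haah, Hastings, Kothari and Low [6] uses $\tilde O(NT)$ gates. Translation-invariant chains can be diagonalized with the fermionic fast Fourier transform [7]. We know of no earlier subquadratic bound that holds for all couplings and all times.

The divide-and-conquer eigensolver is due to Cuppen [8], and its unitary version to Gragg and Reichel [9]. The resulting eigenvector matrices can be applied classically in nearly linear time by multipole methods [10, 11]. Those representations involve sums and non-orthogonal factors, so they are not circuits. Low-rank bounds from displacement structure are developed in [12], and Givens factorizations of rank-structured unitary matrices in [13]. Section 4 builds on these ideas. It adds orthogonal factorizations of polylogarithmic depth whose cost does not depend on the eigenvalue gaps, including an exact one.

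We also use fermionic routing [14, 15], block encodings [16] and oblivious amplitude amplification [17]. Nehoran, Slote and Yuen [18] use the last two to make their shallow circuits for general unitaries exact, with exponentially many auxiliary qubits. Section 6 uses Howland's clock [19]. Floquet embeddings of this kind were used for simulation by Mizuta and Fujii [20], and for slow analytic Hamiltonians by Zhao, Li and An [21]. Here the clock is attached to each fermionic mode, so that the enlarged system is again a free-fermion chain.

## 3. Elementary properties and results

Define the Majorana operators
$$\gamma_{2j-1}=\sigma_1^z\cdots\sigma_{j-1}^z\sigma_j^x,\qquad \gamma_{2j}=\sigma_1^z\cdots\sigma_{j-1}^z\sigma_j^y .$$
For real $v$, the operator $\gamma(v)=\sum_av_a\gamma_a$ has norm $\|v\|$. For every $W\in O(2N)$ there is a unitary $\Gamma(W)$, unique up to phase, with $\Gamma(W)\gamma(v)\Gamma(W)^*=\gamma(Wv)$. The map $\Gamma$ is multiplicative, and $\Gamma(e^A)=\exp(\frac14\sum_{a,b}A_{ab}\gamma_a\gamma_b)$ for real antisymmetric $A$.

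The TFXY gates correspond to the matrices in $SO(4)$ on the four coordinates of two neighboring spins. For (2.1) we have $-iH(t)=\frac14\sum A_{ab}(t)\gamma_a\gamma_b$, where $A(t)$ has bandwidth three. Each row of $A(t)$ has at most three nonzero entries, each equal to $\pm2$ times a coefficient. The evolution operator is $\Gamma(W(T))$, where $\dot W=AW$ and $W(0)=I$.

**Lemma 3.1.** *If $W,W'\in O(2N)$ and $\|W-W'\|\le\delta<2$, then $\Gamma(W)$ is within $N\delta$ of $\Gamma(W')$.*

*Proof.* The matrix $W^TW'$ has no eigenvalue $-1$. It therefore rotates $N$ orthogonal planes over angles $|\theta_j|\le\pi\delta/2$. The eigenphases of $\Gamma(W^TW')$ are $\sum_j\pm\theta_j/2$. ∎

A *stage* is an orthogonal matrix that becomes block diagonal after permuting its rows and its columns. Its *block size* is the largest order of a block. Its *weight* is the sum of the squared orders of the blocks of order at least two. A stage of block size at most two is *thin*. Transposes and direct sums of stages are stages.

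The next lemma uses the routing technique of [14, 15]. We include the proof for the sake of the gate count. Routing in depth $O(\log N)$ is possible [22], but is not needed here.

**Lemma 3.2.** *If $W$ is a stage of order $2N$, block size $b$ and weight $g$, then $\Gamma(W)$ has a circuit on $N$ qubits with $O(N\log N+g)$ gates and depth $O(\log^2N+b)$.*

*Proof.* A diagonal sign matrix is implemented by a product of Majorana operators, which is a Pauli string. By Givens QR factorization, an orthogonal block of order $k$ is, up to signs, a product of $O(k^2)$ rotations of adjacent coordinates in $O(k)$ parallel steps. Each rotation is an $R^z$ or $R^{xx}$ gate. It remains to implement permutations.

First let a permutation $\pi$ move the coordinate pairs $(2j-1,2j)$ as units. It acts by permuting the qubits, which takes two rounds of swaps, and by the sign $(-1)^{\sum x_ix_j}$ on $|x\rangle$. The sum is over $i<j$ with $\pi(i)>\pi(j)$.

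Consider the terms with $i$ in the left half and $j$ in the right half. Order the left half by decreasing $\pi$, so that each $j$ is coupled to a prefix. Compute all prefix parities in place by the parallel prefix circuit. Sum in place, by binary trees, the bits $x_j$ that share a prefix. Apply one round of controlled-$Z$ gates and uncompute. This takes $O(N)$ gates and depth $O(\log N)$. Recursion on the two halves gives $O(N\log N)$ gates and depth $O(\log^2N)$.

A general permutation of coordinates is a product of two sets of disjoint transpositions. Up to signs, a transposition is a rotation over $\pi/2$. Those within one qubit are one-qubit gates. The others in a set form a multigraph of degree at most two on the qubits, hence a union of three matchings. For each matching, move partners next to each other as above, apply two-qubit gates, and move them back. ∎

The last tool is oblivious amplitude amplification [17], applied to orthogonal matrices. Let $\iota$ consist of the first $n$ columns of an identity matrix, and put $Z=2\iota\iota^T-I$.

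**Lemma 3.3.** *Let $j\ge1$ and $\alpha=\pi/(4j+2)$. Let $E$ have orthonormal columns, with $\iota^TE=\sin\alpha\,W$ for some $W\in O(n)$. If $O$ is orthogonal and $\|O\iota-E\|\le\beta$, then*
$$\Omega=(-OZO^TZ)^jO$$
*is within $3(4j+1)\beta$ of $W\oplus W'$ for some orthogonal $W'$.*

*Proof.* Write $E=E_\alpha$, where $E_\phi=\sin\phi\,\iota W+\cos\phi\,E'$ and $E'$ has orthonormal columns orthogonal to $\iota$. Then $-ZE_\phi=E_{-\phi}$ and $(2EE^T-I)E_{-\phi}=E_{\phi+2\alpha}$. So $j$ such steps take $E$ to $E_{\pi/2}=\iota W$.

Since $\|OZO^T-(2EE^T-I)\|\le4\beta$, we get $\|\Omega\iota-\iota W\|\le\beta':=(4j+1)\beta$. Both off-diagonal blocks of $\Omega$ then have norm at most $\beta'$, and its trailing block is within $\beta'$ of its orthogonal polar factor $W'$. ∎

## 4. Update matrices

A *Schur form* is a block diagonal matrix whose blocks are $\pm1$ or $2\times2$ rotations over angles in $[0,\pi]$. It is *sorted* if its diagonal is nondecreasing.

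**Definition 4.1.** A pair $(\Theta,z)$ is *$\eta$-regular* if $\Theta$ is a sorted Schur form with simple eigenvalues at least $\eta$ apart in angle, and $z$ is a real unit vector with all $|z_a|\ge\eta$. An orthogonal matrix $C$ is an *update matrix* if
$$\Theta(I-2zz^T)=C\,\Theta'C^T\tag{4.1}$$
for a sorted Schur form $\Theta'$ and a pair that is $\eta$-regular for some $\eta>0$.

For $\eta\le1/n$, any Schur form and unit vector of order $n\ge2$ can be made $\eta$-regular by a permutation and a perturbation of norm $O(n\eta)$:

1. Pair equal blocks $\pm1$ into rotations, leaving at most one of each.
2. Replace the angles $\theta_1\le\dots\le\theta_m$ by $(1-(m+1)\eta/\pi)\theta_j+j\eta$, and sort the blocks.
3. Replace the entries of $z$ of modulus below $2\eta$ by $2\eta$, and normalize.

None of the bounds in the following lemmas depends on $\eta$. This is what makes our circuits independent of the simulation time.

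### 4.1. A partition adapted to the spectrum

A *partition tree* is a binary tree of height $O(\log n)$ that splits $\{1,\dots,n\}$ recursively into singletons. A real matrix $X$ is *separated* if
$$X_{ab}=\frac{G_{ab}}{1-x_au_b},\qquad\operatorname{rank}G\le2,\qquad|x_a|,|u_b|\le\tfrac1{64}.\tag{4.2}$$
Submatrices and transposes of separated matrices are separated, and so is every matrix of rank at most two.

**Lemma 4.2.** *Every update matrix $C$ of order $n$ has a partition tree such that, for each node $S$, the block $C(S,S^c)$ can be partitioned into $O(\log n)$ separated submatrices.*

*Proof.* The symmetric parts of $\Theta$ and $\Theta'$ are diagonal matrices $D$ and $\Lambda$, with entries $d_1\le\dots\le d_n$ and $\lambda_1\le\dots\le\lambda_n$. No value occurs more than twice among the $d_i$. By (4.1), $D-C\Lambda C^T$ has rank at most two. With Weyl's inequalities this gives
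$$\operatorname{rank}(DC-C\Lambda)\le2,\qquad d_{i-2}\le\lambda_i\le d_{i+2},\tag{4.3}$$
whenever the indices exist.

*An unbalanced tree.* Split the index interval $[1,n]$ at a largest gap $d_{i+1}-d_i$, and continue recursively in both parts. This is the Cartesian tree of the gaps. We claim that, for each of its nodes $\mathcal I=[k,l]$, both $C(\mathcal I,\mathcal I^c)$ and $C(\mathcal I^c,\mathcal I)$ consist of $O(\log n)$ separated submatrices.

This is clear if $|\mathcal I|\le2$. Otherwise the largest gap $g$ inside $\mathcal I$ is positive. The gaps bordering $\mathcal I$ were largest gaps of ancestors, so they are at least $g$. Thus $d_l-d_k\le ng$, and
$$d_i\in F:=\mathbb R\setminus(d_k-g,\ d_l+g)\qquad\text{for }i\notin\mathcal I .$$
By (4.3), $\lambda_j\in F$ for all but four $j\notin\mathcal I$, and $\lambda_j\in[d_k,d_l]$ for all but four $j\in\mathcal I$. Each exceptional column is a separated submatrix by itself.

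On $[d_k,d_l]$ the distance to $F$ ranges between $g$ and $(n+1)g$. Geometric grading therefore partitions $[d_k,d_l]$ into $O(\log n)$ intervals, each of half-length at most $2^{-12}\operatorname{dist}(c,F)$, where $c$ is its center. Fix one and put $\rho=\operatorname{dist}(c,F)/64$. For rows with $d_a$ in this interval and columns with $\lambda_b\in F$, set $x_a=(d_a-c)/\rho$ and $u_b=\rho/(\lambda_b-c)$. Both have modulus at most $1/64$, and the matrix with entries
$$(1-x_au_b)C_{ab}=\frac{(\lambda_b-d_a)C_{ab}}{\lambda_b-c}$$
has rank at most two by (4.3). This proves the claim for $C(\mathcal I,\mathcal I^c)$. Exchanging the roles of $d$ and $\lambda$ proves it for $C(\mathcal I^c,\mathcal I)$.

*Balancing.* We use the standard decomposition of Brent [23]. A *cluster* is a set $S=\mathcal I\setminus\mathcal I'$, where $\mathcal I$ is a node and $\mathcal I'$ is a proper descendant or empty. The block $C(S,S^c)$ consists of a submatrix of $C(\mathcal I,\mathcal I^c)$ and one of $C(\mathcal I'^c,\mathcal I')$. It therefore suffices to build a partition tree of clusters.

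If $S=\mathcal I$ is not a singleton, descend to the larger child until the first node $\mathcal I'$ with $|\mathcal I'|\le2|S|/3$. Split $S$ into $\mathcal I'$ and $\mathcal I\setminus\mathcal I'$. Both have size at most $2|S|/3$.

If $S=\mathcal I\setminus\mathcal I'$ with $\mathcal I'\neq\emptyset$, let $\mathcal I=\mathcal I_0\supset\dots\supset\mathcal I_m=\mathcal I'$ be the connecting path. Take the least $j$ with $|\mathcal I\setminus\mathcal I_j|>|S|/2$. At most two splits into clusters produce the nonempty sets among
$$\mathcal I\setminus\mathcal I_{j-1},\qquad \mathcal I_j\setminus\mathcal I',\qquad \mathcal I_{j-1}\setminus\mathcal I_j .$$
The first two have size at most $|S|/2$. The third is a node, to which the previous case applies. Hence after three levels every part is a singleton or has size at most $2|S|/3$, and the height is $O(\log n)$. ∎

### 4.2. Factorization without auxiliary coordinates

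**Lemma 4.3.** *Let $C$ be an update matrix of order $n$, and let $0<\delta\le1/2$. For some $r=O(\log n\log(n/\delta))$, the matrix $C$ is within $\delta$ of a product of $O(\log n)$ stages with block size at most $4r$ and total weight at most $16nr$.*

*Proof.* Truncating the geometric series in (4.2) after $q$ terms gives rank at most $2q$ and entrywise relative error at most $2^{-q}$. So for each node $S$ of the tree in Lemma 4.2, the block $C(S,S^c)$ is within $\kappa=2^{-q}\sqrt n$, in Frobenius norm, of a matrix of rank at most $r=O(q\log n)$.

We transform a working matrix $\hat C$, initially $C$, towards the identity. All indices start out *active*. Visit the nodes by decreasing depth, and let $\mathcal A$ be the set of active indices in the current node $S$. If $|\mathcal A|\le2r$ and $S$ is not the root, do nothing. Otherwise, use the singular value decomposition of $M=\hat C(\mathcal A,\mathcal A)$ to transform the rows and the columns in $\mathcal A$, so that this block becomes diagonal and nonnegative. Then *retire* all indices in $\mathcal A$ except those of the $r$ smallest singular values. At the root, retire all of them.

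Each node leaves at most $2r$ indices active, so always $|\mathcal A|\le4r$. Each transformation retires at least half of $\mathcal A$, so $\sum|\mathcal A|^2\le8nr$ over all transformations. The transformations at one depth form one stage on each side. We end with $\hat C=P_1^TCP_2$, where $P_1P_2^T$ is a product of the required kind.

To bound the error, note that the diagonal entry of a retired index never changes again. Let $e_S=\sum2(1-\hat c_{ii})$, summed over the indices retired at or below $S$. Consider a transformation at a node $S$ with children $S_1,S_2$. Orthogonality gives
$$I-MM^T=XX^T+YY^T,\qquad X=\hat C(\mathcal A,S\setminus\mathcal A),\quad Y=\hat C(\mathcal A,S^c).$$
A retired column has squared off-diagonal norm $1-\hat c_{ii}^2\le2(1-\hat c_{ii})$. Hence $\|X\|_F^2\le e_{S_1}+e_{S_2}$. Every earlier transformation acted inside $S$ or inside $S^c$, so $Y$ is within $\kappa$ of a matrix of rank at most $r$. At the root, $Y$ is empty.

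By Ky Fan's minimum principle, the $|\mathcal A|-r$ smallest eigenvalues of $I-MM^T$ sum to at most $\|X\|_F^2+\kappa^2$. At the root this bound holds for the sum of all eigenvalues. These eigenvalues are the numbers $1-\sigma^2\ge1-\sigma$ for the retired singular values $\sigma$. Therefore
$$e_S\le3(e_{S_1}+e_{S_2})+2\kappa^2 .\tag{4.4}$$
If $h=O(\log n)$ is the height, we obtain
$$\|C-P_1P_2^T\|_F^2=2n-2\operatorname{tr}\hat C=e_{\rm root}\le4n\,3^h\kappa^2 .$$
This is at most $\delta^2$ for some $q=O(\log(n/\delta))$. ∎

### 4.3. Exact factorization

We say that $X$ is *encoded with scale $\mu$* if $X/\mu$ is a submatrix of a product of thin stages. The order of the stages is the *width* of the encoding, and their number is its *length*. The usual rules for block encodings [16] take the following form.

1. Submatrices, transposes and padding by zeros keep the scale. A direct sum of blocks of order at most two is encoded in length $O(1)$, with any upper bound on its norm as scale. To see this, realize each scaled singular value as the cosine of a rotation with a new coordinate.
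2. In a product, the scales multiply and the widths and lengths add. Run each factor on its own coordinates, and permute the outputs of one into the inputs of the next. In particular, a scale can always be increased.
3. A direct sum has the largest of the scales, and the largest of the lengths plus $O(1)$.
4. For a unit vector $c\in\mathbb R^b$, a binary tree of rotations encodes $c\otimes I$ with scale one and length $O(\log b)$. It follows that scales add in a sum. Indeed, for $\mu=\sum\mu_i$ and $c_i=\sqrt{\mu_i/\mu}$,
$$\textstyle\sum_iX_i=\mu\,(c^T\otimes I)\big(\bigoplus_iX_i/\mu_i\big)(c\otimes I).$$
5. Multiplication by a fixed polynomial $f$, with all degrees $O(k)$, is encoded with width $O(k)$, length $O(\log 2k)$ and scale $\|f\|_1$, the sum of the moduli of the coefficients. This follows from the unitary fast Fourier transform, whose steps are thin stages on the real and imaginary parts.

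In rules 1–4, the new width is at most a constant times the sum of the widths and dimensions involved. We nest these rules only a bounded number of times.

Exact fast polynomial arithmetic is badly scaled: degree $k$ costs a scale exponential in $k$. We compensate by using degree $k$ only for terms of the series (4.2) that are exponentially small in $k$.

**Lemma 4.4.** *A separated matrix $X$ with $\|X\|\le1$ and at most $m\ge2$ rows and columns is encoded with scale $8$, width $m\operatorname{polylog}m$ and length $\operatorname{polylog}m$.*

*Proof.* Pad with zeros so that $X$ is square and $m$ is a power of two. For a unit vector $g$ and a power of two $k\le m$, let
$$V_k(g,x)=[g_ax_a^j]_{a\le m,\ 0\le j<k}.$$
We first encode this matrix with scale $16^k$.

Divide the rows into groups of size $k$, and let $c_i$ be the norm of $g$ on group $i$. Copy the input with $c\otimes I_k$. In each group it remains to evaluate a polynomial of degree below $k$ at $k$ points, and then to apply a diagonal matrix of norm at most one.

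For the evaluation we use the remainder tree [24, Ch. 10]. For $d=k/2,\dots,1$, each current polynomial $f$ of degree below $2d$ is copied and reduced modulo two monic polynomials $\pi$ of degree $d$ whose roots are among the $x_a$. The reversed quotient is the reversed $f$ times $\prod(1-x_ay)^{-1}$ modulo $y^d$, where the product is over the roots of $\pi$. This truncated series has $1$-norm at most
$$\sum_{j<d}\binom{d-1+j}{j}\le4^d,$$
and $\|\pi\|_1\le2^d$. One level therefore has scale at most $\sqrt2(1+8^d)\le16^d$. The product over the levels is at most $16^k$, with total width $O(m\log m)$ and length $O(\log^2m)$.

In (4.2), $G=X-\operatorname{diag}(x)X\operatorname{diag}(u)$ has norm at most two. By its singular value decomposition, it suffices to encode $Y=[g_ah_b/(1-x_au_b)]$ with scale two for unit vectors $g,h$. Grouping the geometric series dyadically gives
$$Y=gh^T+\sum_{k=1,2,4,\dots,m/2}\operatorname{diag}(x^k)V_k(g,x)V_k(h,u)^T\operatorname{diag}(u^k)+\operatorname{diag}(x^m)\,Y\operatorname{diag}(u^m).$$
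The first term has scale one. The term indexed by $k$ has scale $(256/4096)^k=16^{-k}$.

For the last term, let $\chi(y)=\prod_b(1-u_by)$, and let $T_\chi$ be multiplication by $\chi$ modulo $y^m$. Each $\chi(y)/(1-u_by)$ is a polynomial of degree below $m$, so
$$Y=\operatorname{diag}(1/\chi(x_a))\,V_m(g,x)\,T_\chi\,V_m(h,u)^T .$$
Since $\|\chi\|_1\le2^m$ and $|\chi(x_a)|\ge2^{-m}$, this product has scale $1024^m$. The last term thus has scale $4^{-m}$. The scales sum to less than two. ∎

**Lemma 4.5.** *For every update matrix $C$ of order $n$ there is an orthogonal $C'$ such that $C\oplus C'$ is a product of $\operatorname{polylog}n$ thin stages of order $n\operatorname{polylog}n$.*

*Proof.* Use the tree of Lemma 4.2. Each off-diagonal entry of $C$ lies in exactly one block $C(S,S')$ with $S,S'$ siblings. Such a block is a sum of $O(\log n)$ padded separated matrices of norm at most one. By Lemma 4.4 it is encoded with scale $O(\log n)$ and width $|S\cup S'|\operatorname{polylog}n$.

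Up to permutations and padding, the blocks at one depth form a direct sum. Adding all depths and the diagonal encodes $C$ with scale $O(\log^2n)$, width $n\operatorname{polylog}n$ and length $\operatorname{polylog}n$. Increase the scale to $1/\sin(\pi/(4j+2))$ with $j=O(\log^2n)$, and permute the encoded block to the leading position. Now apply Lemma 3.3 with $\beta=0$. ∎

## 5. Circuit compression algorithm

Let $W$ be a product of Givens rotations on $\mathbb R^n$, with $n$ even, and fix a partition tree of the coordinates. A rotation is *cut* at a node if its two coordinates lie in different children of that node. Let $w_j$ be the largest number of rotations cut at one node of depth $j$. We call $\sum_jw_j$ the *cut number*, and we let $w\ge1$ be an upper bound for it. There are at most $nw$ rotations in total.

For a real antisymmetric $A$, let $W_h$ be the product, in a fixed order, of the rotations $\exp(hA_{ab}(e_ae_b^T-e_be_a^T))$ over the nonzero entries with $a<b$. The cut number of $A$ is defined as that of $W_h$. The first-order Trotter bound gives
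$$\|W_h-e^{hA}\|\le h^2\Big(\sum_{a<b}|A_{ab}|\Big)^2 .\tag{5.1}$$

For a node $S$ with children $S_1,S_2$, let $W_S$ be the ordered product of the rotations with both coordinates in $S$. Move the rotations cut at $S$ to the right end of this product. Each is thereby conjugated to a rotation in some plane, which is a product of two reflections. Hence, at depth $j$,
$$W_S=(W_{S_1}\oplus W_{S_2})\prod_{i=1}^{k}(I-2u_iu_i^T),\qquad k\le2w_j .\tag{5.2}$$

**Algorithm 1** (approximate Schur decomposition $W_S\approx Q\Theta Q^T$).

1. If $S$ is a singleton, return $Q=\Theta=1$.
2. Run the algorithm on both children, and let $Q$ and $\Theta$ be the direct sums of the results.
3. For each $u_i$ in (5.2), in order:
   - Set $z=Q^Tu_i$. Make $(\Theta,z)$ $\eta$-regular, permuting the columns of $Q$ accordingly.
   - Solve (4.1), and set $Q\leftarrow QC$ and $\Theta\leftarrow\Theta'$.

There are at most $2nw$ updates. All factors are orthogonal, so their errors add, and at the root
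$$\|W-Q\Theta Q^T\|=O(n^2w\eta).\tag{5.3}$$
Nodes of equal depth are disjoint. Up to permutations, $Q$ is therefore a product of at most $2w$ *rounds*, each a direct sum of update matrices and an identity. Finally, $\det\Theta=1$ and $n$ is even. After one more permutation, $\Theta$ is a direct sum $\Theta(\theta)$ of rotations over angles $\theta_1,\dots,\theta_{n/2}$.

**Theorem 5.1.** *Let $W(t)$ denote either $W^t$ with $t\in\mathbb Z$, or $e^{tA}$ with $t\in\mathbb R$, where $W$ or $A$ has even order $n$ and cut number at most $w$.*

*(a) There are $\theta$ and a product $\Omega$ of $w\operatorname{polylog}n$ thin stages of even order $n\operatorname{polylog}n$ such that $W(t)\oplus I=\Omega(\Theta(t\theta)\oplus I)\Omega^T$ for all $t$.*

*(b) Let $0<\delta\le1/2$ and $r=\log n\log(nw/\delta)$. There are $\theta$ and a product $\tilde Q$ of $O(w\log n)$ stages of order $n$, with block size $O(r)$ and total weight $O(wnr)$, such that $\|W(t)-\tilde Q\,\Theta(t\theta)\,\tilde Q^T\|\le\delta$ for all $t$.*

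*Proof.* Consider $W$ first, and run Algorithm 1. Apply Lemma 4.5 to every update matrix, using the same pool of auxiliary coordinates in all rounds. This gives a product $\Omega=Q\oplus Q'$ of the kind required in (a). Applying Lemma 4.3 instead, with tolerance $\delta/(4w)$, gives a product $\tilde Q$ of the kind required in (b), with $\|Q-\tilde Q\|\le\delta/2$.

The bounds on these products do not depend on $\eta$. The products that obey them form compact sets, because there are only finitely many block patterns and permutations. Let $\eta\to0$ along a sequence on which $Q,\Theta,\Omega,\tilde Q$ converge. By (5.3), the limits satisfy $W=Q\Theta(\theta)Q^T$. They also satisfy $\Omega=Q\oplus Q'$ and $\|Q-\tilde Q\|\le\delta/2$. Both statements now follow from $W(t)=Q\Theta(t\theta)Q^T$. In (a), the factor $Q'$ cancels against its transpose.

For $A$, apply this construction to $W_h$, and let $h\to0$ along a sequence on which $Q,\Omega,\tilde Q$ converge. Since $(W_h-I)/h\to A$, the limit $Q^TAQ$ is antisymmetric and block diagonal with $2\times2$ blocks. Hence $e^{tA}=Q\Theta(t\theta)Q^T$ for some $\theta$, and we conclude as before. ∎

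*Proof of Theorem 2.1(a) and (b).* Let $n=2N$, and bisect the coordinates recursively into intervals. A TFXY gate is a product of six Givens rotations on four consecutive coordinates. In each layer at most one gate straddles a given cut, so $w=O(p\log N)$. For a time-independent Hamiltonian, $A$ has bandwidth three and $w=O(\log N)$.

Apply Theorem 5.1 with $\delta=\epsilon/N$, and take $V=\Gamma(\Omega)$ or $V=\Gamma(\tilde Q)$. Up to the sign of $\theta$, we have $\Gamma(\Theta(\theta))=\Delta(\theta)$. Lemma 3.1 bounds the error, and Lemma 3.2 gives the size and depth. In (b) these are $O(wnr)$ and $O(wr\log n)$. ∎

**Corollary 5.2.** *Let $H$ be a time-independent quadratic fermionic Hamiltonian with couplings of bounded range on a cubic lattice of $N$ modes in fixed dimension $\nu\ge2$. In the Jordan–Wigner encoding, $e^{-iHt}$ is within $\epsilon$ of a circuit on $N$ qubits with $O(N^{2-1/\nu}\log N\log(N/\epsilon))$ gates and depth $O(N^{1-1/\nu}\log^2N\log(N/\epsilon))$, for every $t$.*

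*Proof.* Halving the longest side recursively gives $w_j=O((N/2^j)^{1-1/\nu})$, so $w=O(N^{1-1/\nu})$. Apply Theorem 5.1(b) and Lemmas 3.1 and 3.2. ∎

**Remark 5.3.** Planar connectivity already gives a gain for chains. Any permutation of a $\sqrt N\times\sqrt N$ grid of qubits takes $O(\sqrt N)$ rounds of neighboring swaps [25]. On such a grid, Theorem 2.1(b) gives depth $p\sqrt N\operatorname{polylog}(N/\epsilon)$.

## 6. Slowly varying Hamiltonians

We prove Theorem 2.2 by replacing the evolution over one slow interval with a time-independent evolution on a slightly wider chain. Let $L\ge2$ be an integer, chosen at the end.

**A periodic extension.** Rescale the interval by $x=(t-t_c)/\tau$. We must implement the propagator $W$ of $A_0+B(x)$ from $x=-1/2$ to $x=1/2$, where $A_0=\tau A(t_c)$. By the definition of a slow interval, $B$ is holomorphic with $\|B\|\le1$ on $|x|\le5$. It is real and antisymmetric for real $x$.

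As in the Fourier approximation of [26], let $\varphi$ be the Taylor polynomial of $\arcsin$ of degree $L$. Its coefficients are nonnegative and sum to at most $\pi/2$. Put $\tilde B(x)=B(\varphi(\sin x))$. On the strip $|\operatorname{Im}x|\le1/L$ we have $|\sin x|\le e^{1/L}$, so $|\varphi(\sin x)|\le e\pi/2<5$. Thus $\tilde B$ is $2\pi$-periodic and holomorphic on the strip, with norm at most one.

On $[-1/2,1/2]$ we have $|\varphi(\sin x)-x|\le2^{-L}$, and $\|B'\|\le1$ by Cauchy's estimate. Replacing $B$ by $\tilde B$ therefore changes $W$ into an orthogonal matrix $\tilde W$ with $\|W-\tilde W\|\le2^{-L}$.

**The clock.** For $x$ in the strip and $0\le u\le1$, let $Y(x,u)$ be the propagator of $A_0+\tilde B$ along the segment from $x-u$ to $x$. Then
$$\partial_uY=-\partial_xY+(A_0+\tilde B(x))Y,\qquad Y(x,0)=I,\qquad Y(\tfrac12,1)=\tilde W .\tag{6.1}$$
The function $Y$ is periodic and holomorphic in $x$, and orthogonal for real $x$. Since $A_0$ is real and antisymmetric, Grönwall's inequality gives $\|Y\|\le e$ on the strip, however large $A_0$ is. The $k$th Fourier coefficient of $Y(\cdot,u)$ therefore has norm at most $e^{1-|k|/L}$.

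Let $M=2m+1$ and $x_j=\frac12+2\pi j/M$ for $0\le j<M$. Let $\mathsf D$ be the real antisymmetric matrix that differentiates trigonometric polynomials of degree at most $m$ on this grid. Define
$$\widehat A=-\mathsf D\otimes I_n+\bigoplus_{j=0}^{M-1}\big(A_0+\tilde B(x_j)\big),\qquad n=2N .$$
This matrix is real, antisymmetric and time-independent.

Let $\mathbf Y(u)$ be the block column of the matrices $Y(x_j,u)$. On a mode $e^{ikx}$ with $|k|>m$, the matrix $\mathsf D$ has pointwise error at most $2|k|$. By (6.1), $\mathbf Y$ therefore solves $\mathbf Y'=\widehat A\,\mathbf Y$ up to a residual of norm at most
$$2\sqrt M\sum_{|k|>m}|k|\,e^{1-|k|/L}.$$
This is at most $2^{-L}$ for some $m=O(L^2)$. Duhamel's formula gives
$$\|e^{\widehat A}\mathbf Y(0)-\mathbf Y(1)\|\le2^{-L}.\tag{6.2}$$

**The circuit.** If the $M$ copies of each coordinate are listed consecutively, $\widehat A$ has bandwidth at most $3M$. Its cut number is thus $O(M^2\log(nM))$. By Theorem 5.1(b), $e^{\widehat A}$ is within $2^{-L}$ of a product $X$ of stages whose number and block size are polynomial in $L$ and $\log N$.

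Put $\alpha=\pi/(4M+2)$ and $\kappa=(1-M\sin^2\alpha)^{1/2}$. Let $\mathsf F\in O(M+1)$ have first column $(\sin\alpha,\dots,\sin\alpha,\kappa)^T$, and set
$$O=(X\oplus I_n)(\mathsf F\otimes I_n),\qquad E=\begin{bmatrix}\sin\alpha\,\mathbf Y(1)\\ \kappa I_n\end{bmatrix}.$$
The matrix $\mathsf F\otimes I_n$ is a stage of block size $M+1$. The columns of $E$ are orthonormal, and its leading block is $\sin\alpha\,\tilde W$. By (6.2), $\|O\iota-E\|\le2^{1-L}$. Lemma 3.3 with $j=M$ gives a product of stages within $O(M2^{-L})$ of $W\oplus W'$ for some orthogonal $W'$.

Multiply these products for the $K$ intervals, on the same auxiliary coordinates. The result is within $O(KM2^{-L})$ of $W(T)\oplus W''$. By a final sign change we may assume $\det W''=1$. Then $W''$ is generated by quadratic terms that act only on the auxiliary qubits, so
$$\Gamma(W(T)\oplus W'')=U(T,0)\otimes U' .$$
There are $NM$ auxiliary qubits. By Lemma 3.1 the error is $O(NKM^22^{-L})$, which is at most $\epsilon$ for some $L=O(\log(NK/\epsilon))$. Lemma 3.2 gives the size and depth.

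**Analytic schedules.** Divide $[0,T]$ into $K$ equal intervals. Once $K$ exceeds a constant, Cauchy's estimate shows that each coefficient varies by $O(1/K)$ on the required discs. The intervals are slow when this is at most $K/(6T)$, which holds for some $K=O(1+\sqrt T)$. This completes the proof of Theorem 2.2. ∎

## 7. Implementation details

We prove Theorem 2.1(c). Arithmetic operations, comparisons, square roots, and trigonometric functions and their inverses have unit cost. We make no claim about floating-point stability. Two standard facts are used.

- A sum $\sum_{j\le m}c_j(\mu_j-\lambda)^{-k}$ with $k\in\{1,2\}$ can be evaluated at $m$ points $\lambda$ in $O(m\log^2m)$ operations, by fast polynomial multiplication and multipoint evaluation [24, Ch. 10].
- A singular value decomposition of a bounded matrix of order $r$, with orthogonal factors and backward error $\xi$, takes a number of operations polynomial in $r$ and $\log(1/\xi)$, for example by Jacobi's method.

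We take $\eta=\xi=(\epsilon/(ns))^c$ for a sufficiently large constant $c$. Below, $\operatorname{polylog}$ stands for $\operatorname{polylog}(ns/\epsilon)$.

### 7.1. One update

Let $\mu_j=e^{i\theta_j}$ be the eigenvalues of $\Theta$, and let $\zeta_j$ be the coordinates of $z$ in its complex orthonormal eigenbasis. Regularity gives $|\zeta_j|\ge\eta$. The secular equation
$$\sum_j|\zeta_j|^2\cot\frac{\theta_j-\phi}2=0$$
has exactly one root in each arc between consecutive poles, by monotonicity. For each root, substitution shows that $y=(\Theta-e^{i\phi})^{-1}\Theta z$ is an eigenvector of $\Theta(I-2zz^T)$ with eigenvalue $e^{i\phi}$. After normalizing $y$, the columns of $C$ are $\sqrt2\operatorname{Re}y$ and $-\sqrt2\operatorname{Im}y$ for $0<\phi<\pi$, and $y$ for $\phi\in\{0,\pi\}$.

Suppose a root is at distance $\rho$ from the nearest pole. All other poles are at distance at least $\eta/2$, so $\eta^2\cot(\rho/2)\le4/\eta$. Hence $\rho\ge\eta^3/4$.

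It follows that $O(\log(n/(\eta\xi)))$ steps of simultaneous bisection determine $\Theta'$ and $C$ to accuracy $\xi$. The bisection steps and the normalizations are evaluations of the sums above. The computed $C$ is a Cauchy matrix between two block diagonal matrices with blocks of order at most two. Any of its $m\times m$ submatrices, or the transpose, can thus be applied to a vector in $m\operatorname{polylog}$ operations.

### 7.2. The recursion

Each vector $u_i$ in (5.2) is found by applying at most all the rotations of $W_S$ to a vector. In total this costs $O(w^2n)$. Each product $Q^Tu_i$ is computed in factored form, to accuracy $O(w\xi)$, in $w|S|\operatorname{polylog}$ operations. In total this costs $w^2n\operatorname{polylog}$.

The errors in $z$ and $\Theta'$ are perturbations of the same kind as the regularization. So, with $Q$ the product of the exact update matrices for the pairs actually used,
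$$\|W-Q\Theta Q^T\|=O(n^2w^2\eta).$$
Taking the $s$th power multiplies this error by at most $s$.

### 7.3. The stages

The tree of Lemma 4.2 is built from the $d_i$ in $O(n\log n)$ operations. In Lemma 4.3, store the active columns of $P_1$ and $P_2$ for each node $S$. The block $M$ is then obtained to accuracy $\xi$ from $O(r)$ products with $C(S,S)$. After an approximate singular value decomposition, each retired diagonal entry is within $O(\xi)$ of the corresponding singular value. This adds $O(n\xi)$ to the right side of (4.4), which is harmless for large $c$.

An update matrix of order $m$ is therefore factored in $m\operatorname{polylog}$ operations. The construction in Lemma 3.2 takes $n\operatorname{polylog}$ operations per stage. The rank $r$ is fixed by the tolerance $\epsilon/(16Nw)$ per update and does not depend on $s$. With $w=O(p\log N)$, part (c) follows for $U^s$.

For $e^{-iHt}$, apply this to $(W_{t/s})^s$. By (5.1) and $\|A\|\le2\|H\|$, a number $s$ polynomial in $N(1+|t|\|H\|)/\epsilon$ suffices. ∎

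## 8. Lower bounds

The following bounds are a standard covering argument, as in [27], and a light cone argument. They allow auxiliary qubits: we say that a circuit approximates $U$ if it approximates $U\otimes U'$ for some unitary $U'$.

**Proposition 8.1.**

*(a) For $2\le p\le N$, some product of $p$ layers requires $\Omega(pN/\log N)$ gates for error $1/100$.*

*(b) For some time-independent TFXY Hamiltonian and some time, error below $1/2$ requires $N-1$ gates and depth $\log_2N$. With nearest-neighbor gates along the chain, it requires depth $N-1$.*

*Proof.* (a) Take $\lfloor N/p\rfloor$ disjoint blocks of $p$ consecutive spins. By [1], $p$ layers realize any element of $SO(2p)$ on each block. The corresponding block diagonal antisymmetric matrices form a space of dimension at least $Np/2$. By volume, its operator norm ball of radius $1/2$ contains at least $2^{Np/2}$ points at mutual distance at least $1/4$. On this ball the power series gives
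$$\|e^A-e^{A'}\|\ge(2-\sqrt e)\|A-A'\|,$$
so their exponentials are at mutual distance at least $1/12$.

A circuit with $g$ gates touches at most $2g$ auxiliary qubits. Relabeling these and rounding each gate to accuracy $1/(100g)$ leaves $(N+g)^{O(g)}$ circuits. If $V$ is the rounded circuit for $W$, then $\|V\gamma(v)V^*-\gamma(Wv)\|\le4/100$ for all unit $v$. Since $8/100<1/12$, different matrices need different rounded circuits. Hence $g\log(N+g)=\Omega(Np)$.

(b) The couplings $J_j^x=J_j^y=\sqrt{j(N-j)}$, with $h_j=0$, transfer the first fermionic mode perfectly to the last at a suitable time [28]. The evolution then maps $\sigma_1^x=\gamma_1$ to $\cos\vartheta\,\gamma_{2N-1}+\sin\vartheta\,\gamma_{2N}$ for some $\vartheta$. On each of the $N$ spins, some Pauli matrix anticommutes with this operator. It is therefore at distance at least one from any operator that acts trivially on one of them. So the light cone of the first spin must contain all $N$ spins, which gives the three bounds. ∎

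Thus the sizes in Theorem 2.1 are optimal up to logarithmic factors for every $p\le N$. A layer is an evolution over three constant intervals, so the same is true of the factor $KN$ in Theorem 2.2 for $K\le N$. The case $p=N$ shows that some restriction on the time dependence is necessary.

## 9. Conclusions

With gates between arbitrary pairs of qubits, a disordered free-fermion chain that is time-independent or has a fixed period can be simulated for any time with nearly linear size and polylogarithmic depth. The circuits are exact with borrowed qubits, and approximate without them. For bounded analytic schedules, approximate circuits with auxiliary qubits grow only with the square root of the duration, up to logarithms. We have not shown that exactness is possible without auxiliary qubits, or that the square root is optimal.

## References

1. D. Camps, E. Kökcü, L. Bassman, W. A. de Jong, A. F. Kemper, R. Van Beeumen, *An algebraic quantum circuit compression algorithm for Hamiltonian simulation*, arXiv:2108.03283.
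2. E. Kökcü et al., *Algebraic compression of quantum circuits for Hamiltonian evolution*, arXiv:2108.03282.
3. I. D. Kivlichan et al., *Quantum simulation of electronic structure with linear depth and connectivity*, Phys. Rev. Lett. 120 (2018).
4. S. Gu, R. D. Somma, B. Şahinoğlu, *Fast-forwarding quantum evolution*, Quantum 5 (2021).
5. E. Kökcü et al., *Algebraic compression of free fermionic quantum circuits: particle creation, arbitrary lattices and controlled evolution*, arXiv:2303.09538.
6. J. Haah, M. B. Hastings, R. Kothari, G. H. Low, *Quantum algorithm for simulating real time evolution of lattice Hamiltonians*, FOCS 2018.
7. F. Verstraete, J. I. Cirac, J. I. Latorre, *Quantum circuits for strongly correlated quantum systems*, Phys. Rev. A 79 (2009).
8. J. J. M. Cuppen, *A divide and conquer method for the symmetric tridiagonal eigenproblem*, Numer. Math. 36 (1981).
9. W. B. Gragg, L. Reichel, *A divide and conquer method for unitary and orthogonal eigenproblems*, Numer. Math. 57 (1990).
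10. M. Gu, S. C. Eisenstat, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl. 16 (1995).
11. J. Vogel, J. Xia, S. Cauley, V. Balakrishnan, *Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions*, SIAM J. Sci. Comput. 38 (2016).
12. B. Beckermann, A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38 (2017).
13. S. Delvaux, M. Van Barel, *Unitary rank structured matrices*, J. Comput. Appl. Math. 215 (2008).
14. N. Maskara et al., *Fast simulation of fermions with reconfigurable qubits*, arXiv:2509.08898.
15. N. Constantinides et al., *Low-depth fermion routing without ancillas*, arXiv:2510.05099.
16. A. Gilyén, Y. Su, G. H. Low, N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019.
17. D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, R. D. Somma, *Exponential improvement in precision for simulating sparse Hamiltonians*, STOC 2014.
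18. B. Nehoran, J. Slote, H. Yuen, *All unitaries have constant depth quantum circuits*, arXiv:2609.40351.
19. J. S. Howland, *Stationary scattering theory for time-dependent Hamiltonians*, Math. Ann. 207 (1974).
20. K. Mizuta, K. Fujii, *Optimal Hamiltonian simulation for time-periodic systems*, Quantum 7 (2023).
21. C. Zhao, Y. Li, D. An, *Quantum simulation of slow analytic time-dependent Hamiltonians*, arXiv:2608.17653.
22. M. West, M. Cerezo, M. Larocca, *Strong matchgate designs in nearly optimal depth*, arXiv:2609.26677.
23. R. P. Brent, *The parallel evaluation of general arithmetic expressions*, J. ACM 21 (1974).
24. J. von zur Gathen, J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.
25. N. Alon, F. R. K. Chung, R. L. Graham, *Routing permutations on graphs via matchings*, SIAM J. Discrete Math. 7 (1994).
26. J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf, *Quantum SDP-solvers: better upper and lower bounds*, Quantum 4 (2020).
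27. T. Frerix, J. Bruna, *Approximating orthogonal matrices with effective Givens factorization*, ICML 2019.
28. M. Christandl, N. Datta, A. Ekert, A. J. Landahl, *Perfect state transfer in quantum spin networks*, Phys. Rev. Lett. 92 (2004).
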